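# The Exact Price of Concept Drift for Single-Summary Streaming Submodular Maximization with Small Items

Claude

*Autonomous unpublished manuscript*

## Abstract

ThreeSieves summarizes a stream with one insertion-only summary and one function query per item. It aims at the greedy ratio $1-1/e$ on iid data, and its experiments suggest that it tolerates concept drift. We determine how much drift any algorithm of this kind can tolerate. In our model, each item has a visible time stamp, which is uniform with probability $1-\delta$ and chosen in advance by an adversary otherwise. We assume that single items are small compared to the optimum and that the optimal value is approximately known. The best ratio that a single insertion-only summary can guarantee with high probability is then exactly

$$
\rho(\delta)=1-\frac{\gamma}{2+\ln\gamma},\qquad \gamma=\max\left\{\frac1e,\ \frac{(1+\delta)^2}{4}\right\}.
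$$

Thus drift costs nothing up to $\delta=2/\sqrt e-1\approx0.213$. Beyond this point the ratio falls strictly, reaching $1/2$ at $\delta=1$. One query per item attains the curve, and unlimited queries cannot beat it. We also show that for $\delta>1/(e-1)\approx 0.582$, no streaming algorithm with sublinear memory keeps the ratio $1-1/e$.

## 1 Introduction

Data summarization asks for a few items that represent a large data set $V$ of size $n$. The usual objective is a monotone submodular function $f$ with $f(\emptyset)=0$, and the benchmark is

$$
OPT=\max_{S\subseteq V,\ |S|\le K}f(S).
$$

We write $\Delta_f(i|S)=f(S\cup\{i\})-f(S)$ and $m=\max_i f(\{i\})$.

With small memory, the best ratio is $1/2$ in adversarial order and $1-1/e$ in random order. Real streams lie in between. Buschjäger et al. (2020) design ThreeSieves for iid data and observe that it also works well under concept drift, for which they have no guarantee. We ask how much drift this design can withstand, whatever rule it uses to accept items.

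**Drift.** In a *$\delta$-drifting stream*, each item $i$ independently receives a time stamp $t_i\in[0,1]$. With probability $1-\delta$ the item is *regular* and $t_i$ is uniform. Otherwise $t_i$ follows an arbitrary law, fixed in advance for that item. Items arrive in order of their stamps, with ties broken at random. The benchmark $OPT$ ranges over all items.

The case $\delta=0$ is random order and covers iid streams. The case $\delta=1$ allows every order. For an intermediate example, let items arrive at Poisson times and be drawn from a changing distribution $Q_t$ with time average $\bar Q$. Given the items drawn, this stream is $\delta$-drifting whenever $Q_t\ge(1-\delta)\bar Q$ for all $t$.

**Algorithms.** A *streaming algorithm* keeps a buffer of items and finally outputs at most $K$ of them. It learns about items only through their stamps and by evaluating $f$ on subsets of the buffer and the current item. Its randomness, computation and other memory are unrestricted. In our lower bounds it is also told $n,\delta,m$ and $OPT$.

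A *single-summary algorithm* has a buffer of size $K$ and never removes an item. ThreeSieves with known $m$ is an example, as is each individual sieve of SieveStreaming.

Our contributions are:

- **An algorithm.** Given an estimate of $OPT$, a single summary with one query per item reaches $\rho(\delta)-\varepsilon$ with probability tending to one as $m/OPT\to0$. Without the estimate, $O(\log K/\varepsilon)$ parallel copies suffice.
- **A matching lower bound.** For every $\delta$, no single-summary algorithm can guarantee $\rho(\delta)+\eta$ with probability above $1/2+\eta$, even for small items.
- **A lower bound for all streaming algorithms.** With a buffer of size $o(n/K^2)$, the ratio is at most an explicit $\rho^*(\delta)$, which is below $1-1/e$ for $\delta>1/(e-1)$.

| Drift $\delta$ | $\le0.213$ | $0.4$ | $0.5$ | $0.7$ | $0.9$ |
|---|---|---|---|---|---|
| Exact ratio for one summary, $\rho(\delta)$ | 0.632 | 0.619 | 0.605 | 0.569 | 0.524 |
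| Limit for all small buffers, $\rho^*(\delta)$ | 0.632 | 0.632 | 0.632 | 0.624 | 0.598 |

*Table 1: High-probability ratios for small items and known $OPT$.*

Section 2 reviews earlier work, Section 3 gives the algorithm, Section 4 gives the lower bounds, and Section 5 concludes. The appendix contains the full proofs.

## 2 Related Work

Greedy achieves $1-1/e$ offline (Nemhauser et al., 1978). In adversarial order, SieveStreaming achieves $1/2-\varepsilon$ by running one sieve per guess of $OPT$ (Badanidiyuru et al., 2014). This is optimal for small memory (Feldman et al., 2020).

For random order, Salsa beats $1/2$ with thresholds that change over time (Norouzi-Fard et al., 2018). Agrawal et al. (2019) and Liu et al. (2021) reach $1-1/e-\varepsilon$ in expectation. Liu et al. also prove a matching lower bound, building on McGregor and Vu (2019). Our Lemma 1 extends their observation that conditioning on an algorithm's history can only raise the arrival rate of an unselected item.

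Abdi et al. (2026) reach $1-1/e-o(1)$ in expectation with irrevocable decisions and $4n+1$ queries. They need exactly random order, but neither small items nor an estimate of $OPT$. Our analysis shares three devices with theirs: splitting a gain into price and surplus, telescoping credits for optimal items, and tracking how long an item has been eligible. Weighting gains by an increasing factor also appears in distorted greedy (Harshaw et al., 2019).

Our drift model is a time-stamped version of the partially predictable model of Hwang et al. (2018), who study linear objectives. The Byzantine model (Bradac et al., 2019) and adversarial injections (Garg et al., 2020) also mix random and adversarial arrivals, but their benchmark uses only the random items. We know of no earlier $1-1/e$ guarantee against the full optimum when a constant fraction of its items arrives adversarially.

Our hard instances build on Huang et al. (2020). They hide good items among decoys and end the stream with one valuable item that devalues the decoys, which gives the bound $2-\sqrt2$ in adversarial order. Under bounded drift, only part of that value can be delayed and every decoy is available throughout. Our constructions are designed around these two restrictions.

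Finally, the $(1-\varepsilon)(1-1/e)$ guarantee stated for ThreeSieves does not hold for its printed rule, so we do not rely on it. That rule accepts $i$ if $\Delta_f(i|S)\ge(v/2-f(S))/(K-|S|)$, where $v\le Km$. Take an additive function with $K$ items of weight $1$ and $n-K$ items of weight $1/2$. The rule accepts the first $K$ arrivals. In random order its ratio is therefore $1/2$ with probability at least $1-K^2/n$.

## 3 The DriftSieve Algorithm

Like ThreeSieves, we keep one summary and lower one threshold. The question is how fast to lower it. Put $\lambda=1-\delta$.

If the threshold first admits a group of good items at time $t$, a fraction $\delta+\lambda t$ of them may already be gone. This favors a fast descent. On the other hand, a fraction $1-\lambda t$ of the most valuable items may still be to come, and they may make our choices redundant. This favors a slow descent. The product of the two fractions peaks at $t=1/2$ with value $(1+\delta)^2/4$, and this peak determines the ratio.

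Let $\delta_0=2/\sqrt e-1$, and define

$$
g(u)=\begin{cases}1-u,&0\le u\le 1/2,\\ \tfrac12e^{1-2u},&u\ge1/2.\end{cases}
$$

> **Algorithm 1: DriftSieve**, with inputs $K$, $\delta$ and an estimate $v$ of $OPT$.
>
> 1. Set $\delta\gets\max\{\delta,\delta_0\}$, $\lambda\gets1-\delta$ and $\gamma\gets(1+\delta)^2/4$.
> 2. Set $\beta\gets1/(2+\ln\gamma)$, $\pi\gets\beta v/K$ and $S\gets\emptyset$.
> 3. For each arriving item $i$: if $|S|<K$ and $\Delta_f(i|S)\ge\pi\,g(\lambda t_i)$, add $i$ to $S$.
> 4. Return $S$.

**Theorem 1.** *Let $0<v\le OPT$ and $0<\varepsilon<1$. On every $\delta$-drifting stream, DriftSieve has the following properties:*

- *It is a single-summary algorithm and makes at most one query per item.*
- *With probability at least $1-2\exp(-\varepsilon^2v/(210m))$, it returns a set with $f(S)\ge(\rho(\delta)-\varepsilon)v$.*

*Proof idea.* The longer an optimal item has been above the threshold without being accepted, the more likely it is to arrive next. The threshold falls slowly enough that this increase makes up for the drifting arrivals. If the summary fills when the threshold is $\pi e^{-x}$, the loss is at most about $ve^{-x}(1-\beta+\beta x)\le\beta\gamma v$. If it never fills, the rejected optimal items are worth at most about $\beta\gamma v$. Appendix A gives the details.

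If only $m$ is known, we can follow SieveStreaming: run one copy for each $v=m(1+\varepsilon)^j\le Km$, $j\ge0$, and return the best summary. One guess lies in $[OPT/(1+\varepsilon),OPT]$. This gives ratio $\rho(\delta)-2\varepsilon$ with probability at least $1-2\exp(-\varepsilon^2OPT/(420m))$, while storing $O(K\log K/\varepsilon)$ items.

## 4 Lower Bounds

We first show that no single summary improves on Theorem 1. We then allow deletions and larger buffers.

### 4.1 One summary

**Theorem 2.** *Fix $\delta\in[0,1]$ and $\eta>0$. For every sufficiently large $K$, there are two $\delta$-drifting instances with the following properties:*

- *They have the same $n$, $m$ and $OPT$, and $m\le\eta\,OPT$.*
- *Every single-summary algorithm returns $f(S)\le(\rho(\delta)+\eta)OPT$ with probability at least $1/2-\eta$ on at least one of them.*

*Proof idea.* The optimum consists of many red items and a few more valuable purple items. Drifting red items come first, and drifting purple items come last. During the first half of the stream, red items look like decoys until the summary holds a certain number of decoys. Some of these decoys are made worthless by late purple items.

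An algorithm that has not taken those decoys by time $1/2$ has missed too many red items, and it loses on the first instance. An algorithm that has taken them loses on the second instance, where a further layer of decoys keeps the red items hidden. It cannot tell the instances apart before making this choice. Appendix C gives the details.

**In summary,** for small items and known $OPT$, the optimal high-probability ratio of a single summary is $\rho(\delta)$. It equals $1-1/e$ exactly when $\delta\le\delta_0$. The remark after the proof shows that the small-item assumption is needed even at $\delta=0$.

### 4.2 Arbitrary small buffers

Set $\rho^*(\delta)=1-1/e$ for $\delta\le1/(e-1)$. For larger $\delta$, set

$$
\rho^*(\delta)=\min_{0\le\xi\le1\le X}\left(1-\frac{X}{X-\xi+e^\xi+(X^2-\xi^2)/(2\delta)}\right).\tag{1}
$$

At $X=\xi=1$ the denominator is $e$, and its derivative in $\xi$ is $e-1-1/\delta$. For $\delta>1/(e-1)$ this derivative is positive, so lowering $\xi$ slightly gives $\rho^*(\delta)<1-1/e$. The choice $\xi=0$, $X=\sqrt{2\delta}$ also gives $\rho^*(\delta)\le2/(2+\sqrt{2\delta})$ in this range.

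**Theorem 3.** *Fix $\delta\in[0,1]$ and $0<\eta<1$. For every sufficiently large $K$ and every $M\ge1$, there is a $\delta$-drifting instance with the following properties:*

- *It has $n=O(MK^2/\eta)$ items and $m\le\eta\,OPT$.*
- *Every streaming algorithm with buffer size $M$ returns $f(S)\le(\rho^*(\delta)+\eta)OPT$ with probability at least $1-\eta$.*

*Proof idea.* A single decoy type imitates the red items until the drifting purple items arrive. By then all red items have been discarded. Appendix B gives the details.

**In summary,** larger buffers and deletions cannot preserve $1-1/e$ beyond drift $1/(e-1)$. Since the bound holds with probability close to one, it also limits the expected ratio.

## 5 Conclusion

The design behind ThreeSieves can tolerate a constant amount of concept drift. For small items and a known estimate of $OPT$, one summary and one query per item retain $1-1/e$ up to drift $2/\sqrt e-1$. Beyond that point, the best high-probability ratio of one summary is exactly $\rho(\delta)$.

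Two questions remain open. For arbitrary small buffers and small items, we locate the critical drift only between $2/\sqrt e-1$ and $1/(e-1)$. Also, Theorem 2 concerns success probabilities above $1/2$, and it does not determine the best expected ratio of a single summary.

# Appendix

## A Proof of Theorem 1

A $\delta$-drifting stream is also $\delta'$-drifting for every $\delta'\ge\delta$, so we may assume $\delta\ge\delta_0$. Then $1/2\le\beta\le1$ and $\rho(\delta)=1-\beta\gamma$. We condition on the order used to break ties.

**The threshold.** Write

$$
\tau(t)=\pi g(\lambda t),\qquad w(t)=1/g(\lambda t),\qquad x(t)=\ln w(t).
$$

Then $w(0)=1$, $w(1)<4$, and $x'(t)=\lambda\min\{1/(1-\lambda t),2\}$. Moreover,

$$
g(u)(\delta+u)\le\gamma\qquad\text{for all }u\ge0.\tag{2}
$$

For $u\le1/2$, this is the AM–GM inequality. For $u\ge1/2$, the left side is nonincreasing because $1/(\delta+u)\le2$.

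**Credits.** Run the algorithm without the test $|S|<K$, and let $S_t$ be the set accepted by time $t$. The true output consists of the first $K$ accepted items, or all of them if there are fewer.

Fix an ordered optimal set $O$ and let $\bar f=\min\{f,v\}$, which is monotone submodular. For $o\in O$, define

$$
d_o(S)=\bar f(S\cup O_{\le o})-\bar f(S\cup O_{<o}).
$$

This quantity is nonincreasing in $S$, vanishes if $o\in S$, and lies between $0$ and $\Delta_f(o|S)$. Telescoping gives

$$
\sum_od_o(S)=v-\bar f(S)\ge v-f(S),\qquad\sum_od_o(\emptyset)=v.\tag{3}
$$

Write $d_o(t)=d_o(S_t)$, and call $o$ *eligible* at time $t$ if $d_o(t)\ge\tau(t)$. Define

$$
\begin{aligned}
q_o(t)&=1-\lambda\cdot\operatorname{Leb}\{t'\le t:o\text{ is eligible at }t'\}\ \ge\delta,\\
h_o(t)&=\lambda\,\mathbf 1[o\text{ is eligible at }t]/q_o(t),\\
Y_o(t)&=\mathbf 1[o\notin S_t]/q_o(t),\\
E_o(t)&=(w(t)d_o(t)-\pi)^+.
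\end{aligned}
$$

Let $J_o(t)$ indicate that $o$ is regular and accepted by time $t$. We use the filtration that records the accepted items, their stamps, and whether they are regular.

**Lemma 1.** *Let $\psi_o\ge0$ be bounded predictable processes such that $\sum_o\int_0^1\psi_o^2h_o\,dt\le W$ always holds. For $y>0$,*

$$
\Pr\left[\exists t:\ \sum_o\int_0^t\psi_o\,(h_o\,dt'-dJ_o)\ge y\right]\le e^{-y^2/(2W)}.
$$

*Proof.* Fix a record before time $t$. For each item $i$ outside it, the record determines the set $A_i\subseteq[0,t)$ of stamps at which $i$ would have been accepted. The record occurs exactly when the recorded items have their recorded data and $t_i\notin A_i$ for every other item. This is a product event. Given the record, an unaccepted item $o$ therefore has its original law conditioned on $t_o\notin A_o$.

Up to finitely many points, $A_o$ contains all earlier eligible times. Hence the unconditioned law gives its complement probability at most $q_o(t)$. Regular arrivals have density $\lambda$, and an eligible regular arrival is accepted. So $J_o$ has intensity at least $h_o$. Almost surely, no two of these processes jump together.

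It follows that, for $\theta>0$,

$$
\exp\left(\sum_o\int_0^t(1-e^{-\theta\psi_o})h_o\,dt'-\theta\sum_o\int_0^t\psi_o\,dJ_o\right)
$$

is a nonnegative supermartingale starting at $1$. Since $1-e^{-z}\ge z-z^2/2$, it reaches $\exp(\theta y-\theta^2W/2)$ on the stated event. Apply Ville's maximal inequality with $\theta=y/W$. ∎

We apply Lemma 1 twice.

First, $Y_o$ starts at $1$, grows at rate $Y_oh_o$, and drops to zero when $o$ is accepted. Take $\psi_o(t)=Y_o(t-)$, $W=K/\delta^3$ and $y=\varepsilon K$.

Second, $E_o\le4d_o(\emptyset)$ and $\sum_od_o(\emptyset)^2\le mv$. Take $\psi_o(t)=E_o(t-)$, $W=16mv/\delta$ and $y=\varepsilon v$.

We have $K\ge v/m$, $\delta^{-3}<105$ and $16/\delta<105$. Thus, with probability at least $1-2\exp(-\varepsilon^2v/(210m))$, the following hold for all $t$:

$$
\sum_oY_o(t)\le(1+\varepsilon)K,\tag{4}
$$

$$
\sum_o\int_0^tE_oh_o\,dt'\le\sum_{o\text{ regular and accepted before }t}E_o(t_o-)+\varepsilon v.\tag{5}
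$$

In (5) we took left limits, using continuity of the left side. Assume (4) and (5) from now on.

**Lemma 2.** *For every $o$ and $t$, we have $x'wd_o\le\pi x'Y_o+E_oh_o$.*

*Proof.* If $o\in S_t$, then $d_o=0$. If $o$ is unaccepted and ineligible, then $wd_o<\pi\le\pi Y_o$.

Otherwise put $y=wd_o/\pi\ge1$ and $q=q_o(t)$. The claim becomes

$$
x'(qy-1)\le\lambda(y-1),
$$

and we may assume $qy>1$.

If $d_o(t)\ge\tau(0)$, then $o$ has always been eligible. Hence $q=1-\lambda t$ and $x'\le\lambda/q$, which gives $x'(qy-1)\le\lambda(y-1/q)\le\lambda(y-1)$.

Otherwise $d_o(t)=\tau(\theta)$ for some $\theta\le t$, and $o$ is eligible throughout $[\theta,t]$. Put $\alpha=\lambda(t-\theta)$. Then $q\le1-\alpha$. Since $x'\le2\lambda$, we also have $y=\tau(\theta)/\tau(t)\le e^{2\alpha}$, so $(1-2\alpha)y\le1$. Therefore

$$
x'(qy-1)\le2\lambda\big((1-\alpha)y-1\big)=\lambda(y-1)+\lambda\big((1-2\alpha)y-1\big)\le\lambda(y-1).\qquad∎
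$$

**Case 1: the summary fills at time $t$.** Let $S$ be the output, and let $\Delta_i$ be the gain of $i\in S$ when it was accepted. The product rule gives

$$
w(t)(v-f(S))=v+\int_0^t(v-f(S_{t'}))\,w\,x'\,dt'-\sum_{i\in S}w(t_i)\Delta_i.
$$

By (3), Lemma 2 and (4), the integral is at most

$$
(1+\varepsilon)\pi Kx(t)+\sum_o\int_0^tE_oh_o\,dt'.
$$

Every accepted item has $w(t_i)\Delta_i\ge\pi$. A regular accepted $o\in O$ almost surely has no tie, so it even has $w(t_o)\Delta_o\ge\pi+E_o(t_o-)$. Using (5) and $\pi K=\beta v$, and writing $x=x(t)$, we obtain

$$
v-f(S)\le ve^{-x}(1-\beta+\beta x)+\varepsilon ve^{-x}(1+\beta x).
$$

Now $1-\beta+\beta x=\beta(1+x+\ln\gamma)\le\beta\gamma e^x$ and $1+\beta x\le e^x$. Hence $v-f(S)\le(\beta\gamma+\varepsilon)v$.

**Case 2: the summary never fills.** Every $o\notin S_1$ failed the threshold test, so $d_o(1)<\tau(0)$. If $d_o(1)<\tau(1)$, set $\theta=1$. Otherwise choose $\theta$ with $\tau(\theta)=d_o(1)$, so that $o$ is eligible throughout $[\theta,1]$.

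In both cases, $d_o(1)\le\tau(\theta)$ and $q_o(1)\le\delta+\lambda\theta$. By (2), $d_o(1)\le\pi\gamma Y_o(1)$. Summing and using (3) and (4) gives

$$
v-f(S_1)\le(1+\varepsilon)\beta\gamma v\le(\beta\gamma+\varepsilon)v.
$$

This proves Theorem 1. ∎

## B Proof of Theorem 3

**Building blocks.** Both lower bounds use $L=\lceil\sqrt K\rceil$ purple items, $k=K-L$ red items, and decoys. For a set $S$, let $r$ be its number of red items and let $u$ be its number of purple items divided by $L$.

We define $f(S)=U(\emptyset)-U(S)$, where $U\ge0$ depends only on the number of items of each type. Call $U$ *valid* if it is nonincreasing and all its pure and mixed second differences are nonnegative. Then $f$ is monotone submodular.

Sums of valid functions are valid. So are products of nonnegative, nonincreasing, convex functions of distinct counts. For $s\in(0,1]$ and $z,u\in[0,1]$, we also use

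$$
G_s(z,u)=z(1-u)+(1-z)(1-s-u)^+=(1-s-u)^++z\min\{s,1-u\}.
$$

If $z(b)\in[0,1]$ is nonincreasing and convex in a count $b$, then $G_s(z(b),u)$ is valid. The first expression shows monotonicity and convexity in $u$. The second shows monotonicity and convexity in $b$, and the sign of the mixed difference. Furthermore,

$$
G_s(1,u)=1-u,\qquad G_s(z,1)=0,\qquad G_s(z,u)=1-s-u+sz\quad\text{for }u\le1-s.\tag{6}
$$

**The function.** Fix $0\le\xi\le1\le X$ attaining (1), or take $\xi=X=1$ if $\delta\le1/(e-1)$. Put $\kappa=X-\xi$ and $\chi(z)=\min\{\kappa,(z-1)^+\}$. Define

$$
z_0=\kappa+e^\xi,\qquad z_{b+1}=z_b-\frac{z_b-\chi(z_b)}k,\qquad H_b=\frac1k\sum_{j\ge b}\chi(z_j).
$$

Both $\chi(z)$ and $z-\chi(z)$ are nondecreasing, and $z-\chi(z)\ge1$ for $z\ge1$. Hence $z_b$ and $H_b$ are finite, nonnegative, nonincreasing and convex in $b$.

There is one decoy type, with count $b$. Choose a small $\eta'>0$, put $s=\delta-\eta'$ and $\mu=H_0/s$, and set

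$$
U=(1-r/k)z_b+\mu\,G_s(H_b/H_0,u).
$$

If $\kappa=0$, omit the second term, put $\mu=0$, and ignore all conditions on $u$ below.

This function is valid. The red and purple items together give $U=0$, so $OPT=z_0+\mu$. If $r=0$ and $u\le1-s$, then (6) shows that the gain of a decoy is

$$
(z_b-z_{b+1})+(H_b-H_{b+1})=z_b/k.
$$

This is also the gain of a red item.

The recursion is the Euler scheme for the Lipschitz equation $z'=-(z-\chi(z))$. Its solution is $\kappa+e^{\xi-t}$ on $[0,\xi]$ and $1+X-t$ on $[\xi,X]$. Thus, as $K\to\infty$,

$$
z_K\to X,\qquad H_0\to\kappa\xi+\kappa^2/2=(X^2-\xi^2)/2.
$$

Also $m=\max\{z_0/k,\mu/L\}\to0$.

**The stream.** There are $N=\lceil4MK^2/\eta\rceil$ non-purple items, all with uniform stamps. Drifting purple items have stamp $1$. With probability $1-o(1)$, at most $(1-s)L$ purple items arrive before time $1$.

Generate the stream by first drawing all stamps and then coloring a uniformly random set of $k$ non-purple positions red. Compare it with a reference run that uses the same random bits and advice, but in which all these positions are decoys. The reference run is independent of the red positions.

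The probability that some red position arrives while the reference buffer holds another is at most $Mk^2/N$. The probability that the reference buffer holds a red position just before time $1$ is at most $Mk/N$. These sum to at most $\eta/2$.

Outside these events, every query before time $1$ contains at most one red item, and so has the same answer in both runs. By induction, the runs agree before time $1$. The output therefore contains no red item, and $U(S)\ge z_K$.

The ratio is at most $1-z_K/(z_0+\mu)$. For small $\eta'$ and large $K$, this is at most $\rho^*(\delta)+\eta$. ∎

## C Proof of Theorem 2

For $\delta\le\delta_0$, use the instance of Theorem 3 with $M=K$ as both instances. So assume $\delta>\delta_0$, and put $s=(1+\delta)/2$. Then $\gamma=s^2$ and $1+2\ln s>0$.

**The function.** There are three decoy types $A,B,C$, with counts $a,b,c$. Define

$$
\omega=1-\frac1k,\quad k_A=\lceil k\ln(1/s)\rceil,\quad k_B=\lceil k(1+2\ln s)\rceil,\quad\sigma=\omega^{k_A},\quad\mu=\frac{\sigma k_B}{ks},
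$$

and

$$
U=(1-r/k)\,\omega^c\left[(\omega^a-\sigma)^+\omega^b+\sigma\right]+\mu\,G_s\big((1-b/k_B)^+,u\big).
$$

This function is valid. The red and purple items give $U=0$, so $OPT=1+\mu$. Also $m=\max\{1/k,\mu/L\}$. As $K\to\infty$,

$$
\sigma\to s,\qquad OPT\to2+\ln\gamma,\qquad m\to0.
$$

Direct calculation using (6) gives three identities:

1. If $a<k_A$, $b=c=r=0$ and $u\le1-s$, then $A$-items and $B$-items both have gain $\omega^a/k$.
2. If $b<k_B$, $c=r=0$ and $u\le1-s$, then $B$-items, $C$-items and red items all have gain $[(\omega^a-\sigma)^+\omega^b+\sigma]/k$.
3. If $r=0$, then $C$-items and red items have equal gains.

If the conditions of an identity hold for a summary, they hold for all its subsets.

**The streams.** Drifting purple items have stamp $1$. All other drifting items have stamp $0$.

Choose a small $\eta'>0$ and draw stamps for a set $Z_0$ of non-purple positions. Choose nested uniformly random sets $Z_0\supset Z_1\supset Z_2\supset Z_3$ of fixed sizes, with $|Z_3|=k$ and $|Z_j|/|Z_{j-1}|\le\eta'/K$. Define five streams, each containing the purple items:

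- In $\Sigma_0$, every position in $Z_0$ has type $A$.
- $\Sigma_1$ is obtained from $\Sigma_0$ by changing $Z_1$ to type $B$.
- $\Sigma_2$ is obtained from $\Sigma_1$ by changing $Z_2$ to type $C$.
- Instance I is obtained from $\Sigma_1$ by changing $Z_3$ to red.
- Instance II is obtained from $\Sigma_2$ by changing $Z_3$ to red.

All non-purple items have the same stamp law, so I and II are $\delta$-drifting streams on fixed ground sets. They have the same $n,m$ and $OPT$.

Run the algorithm on all five streams with the same random bits and advice. Given $Z_{j-1}$, the run on $\Sigma_{j-1}$ is independent of $Z_j$ and accepts at most $K$ positions. Put $t^*=1/2-\eta'$. By a union bound and Chernoff bounds, the following all hold with probability at least $1-3\eta'-o(1)$:

- For $j=1,2,3$, the run on $\Sigma_{j-1}$ accepts no position of $Z_j$.
- At most $\lambda L/2=(1-s)L$ purple items arrive by time $t^*$.
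- At most $(1-s+2\eta')k$ positions of $Z_3$ arrive after time $t^*$.

Assume these events. Induction over arrivals, using the three identities in turn, gives:

1. The runs on $\Sigma_0$ and $\Sigma_1$ agree through time $t^*$, or until they hold $k_A$ items of type $A$. So, up to time $t^*$, the run on $\Sigma_1$ accepts a $B$-item only after it holds $k_A$ items of type $A$.
2. The runs on $\Sigma_1$, $\Sigma_2$ and I agree through time $t^*$, or until they hold $k_B$ items of type $B$.
3. The runs on $\Sigma_2$ and II agree throughout. So the output on II has no red item.

Let $\mathcal E$ be the event that the run on $\Sigma_1$ holds at least $k_B$ items of type $B$ by time $t^*$.

**If $\mathcal E$ occurs, the algorithm loses on II.** Items are never removed, so its output has $a\ge k_A$, $b\ge k_B$ and $r=0$. Hence $c\le K-k_A-k_B$. Since $(K-k_A-k_B)/k\to\ln(1/s)$,

$$
U(S)\ge\sigma\,\omega^{K-k_A-k_B}=s^2-o(1).
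$$

**If $\mathcal E$ does not occur, the algorithm loses on I.** It accepts no red item by time $t^*$, and this instance has no $C$-items. Hence

$$
U(S)\ge\sigma(1-r/k)\ge s(s-2\eta')-o(1).
$$

One of the two cases has probability at least $1/2$. On the corresponding instance, with probability at least $1/2-3\eta'-o(1)$, the ratio is at most

$$
1-\frac{\gamma-2\eta'}{2+\ln\gamma}+o(1).
$$

Taking $\eta'$ small and $K$ large proves the theorem. ∎

**Remark (small items are needed).** Use the same function with $s=1$, $L=1$ and $K=k+1$, so that $m=1$ and $OPT=2$. Give every item a uniform stamp and put $t^*=1-\eta$.

With probability $\eta$, the purple item arrives after $t^*$. Conditional on this, the argument above gives $U(S)\ge1-\eta-o(1)$ with probability at least $1/2-3\eta'-o(1)$ on one of the two instances. Thus, even in random order, every single-summary algorithm has ratio at most $1/2+\eta$ with probability at least $\eta/3$ on some instance.
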